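# High-Dimensional Personalized Optimization with Quadratic Costs: An Exact Criterion for Squared Exponential Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the online maximization of a known, time-varying quadratic engineering function plus an unknown user's utility. The utility is drawn from a Gaussian process with squared exponential kernel and is observed through noisy feedback. The dimension $d$ tends to infinity, and the engineering curvature is $\sqrt d\,Q$, where the spectrum of $Q$ stays in a compact subset of $(0,\infty)$ and has a limit law $\nu$. In this scaling, ignoring the user costs order $\sqrt d$ per round. Put $H(z)=\int(s+z)^{-2}d\nu(s)$. We prove a dichotomy. If $1/H$ is concave on $\{z\ge0:H(z)\ge1\}$, a gradient method that slowly raises the user's weight has expected average regret $o(\sqrt d)$ on horizons much longer than $d$, provided the engineering reference moves by $o(1/d)$ per round. If this concavity fails, then for every fixed $p$, every policy loses at least $e^{-Cp\log(2p)}\sqrt d$ in each of the first $d^p$ rounds with high probability, even with noiseless feedback and unlimited computation. For bounded references, the order $p\log p$ is sharp.

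## 1. Introduction

An engineered system that serves people has to trade its operating cost against preferences that it can only learn by asking. Simonetto, Dall'Anese, Monteil and Bernstein [1] model this as the online maximization of $V(x;t)+U(x)$. The function $V$ is known and concave, and $U$ is a sample of a Gaussian process (GP). Their aim is to learn and optimize together, using only a few gradient steps between observations.

Their analysis leaves open when this aim can be met in a large system. It assumes a solver that converges linearly to the global maximum of a nonconcave surrogate. Its learning term, $\sqrt{dT(\log T)^{d+1}}$ for the squared exponential kernel, is informative only when the horizon $T$ is exponential in the dimension $d$. A designer knows $V$ and would like to tell from it whether personalization is feasible at all.

We answer this question as $d\to\infty$, for squared exponential utilities and well-conditioned quadratic costs with curvature of order $\sqrt d$. The contributions are the following.

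- We give an exact criterion, stated in terms of the spectrum of the engineering cost.
- When the criterion holds and the cost varies slowly, a gradient method recovers any fixed fraction below one of the benefit of personalization from $O(d)$ feedback values. Neither concavity nor a Polyak–Łojasiewicz inequality is assumed for the objective.
- When it fails, no policy recovers the full benefit within any fixed polynomial horizon. For bounded references, the fraction lost at horizon $d^p$ is $e^{-\Theta(p\log p)}$ for large $p$. The lower bound is the main technical contribution, and it places no restriction on the policy.

The GP regret bounds in [2, 3], their $\sqrt T$ refinements [4, 5], and the worst-case lower bounds in [6] address the dependence on $T$ in a fixed dimension. Inexact acquisition steps are studied in [7], and convergence to stationary points in [8]. None of these works determines which known costs make global optimization feasible in high dimension.

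In physics, our objective is the energy of a particle in a random potential and a quadratic well [9, 10]. Its critical points are counted in [11], and a rigorous free energy formula for a related model appears in [12]. We obtain the optimal value from Guerra's method [13] and a theorem of Bates and Sohn [14]. The coupled-replica bound follows the Guerra–Talagrand scheme as used in [15].

That random landscapes without an overlap gap can be optimized by following the edge of the Hessian spectrum is an idea of Subag [16], developed for several species in [17]. Our positive result builds on it, on the control of approximate critical points in [18], and on perturbed gradient descent [19].

Overlap gaps are known to obstruct *stable* algorithms [20, 21]. A policy that has seen $d^p$ feedback values and can compute without limit need not be stable. Unconditional query bounds are known for a tree-indexed model [22], and tensor features are used for sampling lower bounds in [23]. Our argument combines an overlap gap with a form of superconcentration [24] and a covering lemma for tensor powers.

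**Organization.** Section 2 states the problem and the algorithm. Section 3 gives the results and Section 4 works out examples. All proofs are in the Appendix.

## 2. Formulation and Approach

At round $t$, the problem is

$$
\mathsf P(t):\quad \max_{x\in\mathbb R^d}\ f(x;t)=-\frac{\sqrt d}{2}\|x-\bar x_t\|_Q^2+U(x),
$$

where $\|x\|_Q^2=x^{\mathsf T}Qx$. A *policy* chooses $x_t$ from the references $\bar x_1,\dots,\bar x_t$, the past feedback and independent randomness. It then receives $y_t=U(x_t)+\varepsilon_t$.

The factor $\sqrt d$ matches the size of $\nabla U$, so the user moves the optimizer by a distance comparable to the kernel's length scale. A cost $\frac12\|x-\bar x_t\|^2_{Q_0}$, a user's weight $\gamma_0$ and a length scale $\ell$ correspond to $Q=\ell^2Q_0/(\gamma_0\sqrt d)$.

Let $\mu$ denote the GP posterior mean given all feedback so far. We use the following ramped gradient method.

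---

**R-GP algorithm**

Divide time into blocks of $N_b$ rounds. At the start of a block, let $\bar x$ be the current reference, let $\Pi$ be the projection onto the ball of radius $r_1$ about $\bar x$, and set $x=\bar x$. Perform **[S1]** and **[S2]** for $\gamma=\tau,2\tau,\dots,1$, and then perform **[S3]**.

**[S1]** Set $x\leftarrow\Pi[x+\rho\zeta]$, with $\zeta$ uniform on the unit sphere.

**[S2]** Repeat $N_s$ times: implement each point $x\pm he_j$, $j\le d$, for $N_r$ rounds, update $\mu$, and set

$$
x\leftarrow\Pi\big[x+\alpha\big(\gamma\nabla\mu(x)/\sqrt d-Q(x-\bar x)\big)\big].
$$

**[S3]** Implement $x$ until the block ends.

---

### 2.1 Description of R-GP

The algorithm creates a time-varying problem of its own. It starts at the engineering optimum and follows approximate local maxima while the user's weight $\gamma$ rises from $0$ to $1$. Step [S1] moves it away from saddle points. Step [S2] is a projected gradient step on the posterior mean. No global subproblem is solved. The block length $N_b$ will be proportional to $d$, and all other parameters will be independent of $d$.

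## 3. Regret Bounds

Let $f_t^*=\max_xf(x;t)$, and define

$$
R_T=\sum_{t\le T}\big(f_t^*-f(x_t;t)\big),\qquad \bar R_T=\frac{R_T}{T\sqrt d}.
$$

Probabilities and expectations include the draw of $U$.

### 3.1 Main result

**Assumption 1.** $U$ is a centered GP on $\mathbb R^d$ with kernel $k(x,x')=e^{-\|x-x'\|^2/2}$. The noises are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ fixed.

**Assumption 2.** The symmetric matrices $Q=Q_d$ have eigenvalues in a fixed interval $[a,\bar a]\subset(0,\infty)$, and their empirical spectral laws converge weakly to $\nu$. The references are deterministic. We write $\Delta=\sup_t\|\bar x_{t+1}-\bar x_t\|$.

Define

$$
G(z)=\int\frac{d\nu(s)}{s+z},\qquad H(z)=\int\frac{d\nu(s)}{(s+z)^2}.
$$

The criterion is

$$
1/H\ \text{ is concave on }\ \{z\ge0:\ H(z)\ge1\}. \tag{C}
$$

It holds trivially when $H(0)\le1$.

**Theorem 1 (Exact criterion).** *Let Assumptions 1–2 hold.*

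*(i) If (C) holds, then for every $\epsilon>0$ there are a constant $C_\epsilon$ and parameters for R-GP such that $\mathbb E\bar R_T\le\epsilon$ whenever $d\ge C_\epsilon$, $T\ge C_\epsilon d$ and $\Delta\le1/(C_\epsilon d)$.*

*(ii) If (C) fails, there is a constant $C$ with the following property. For every integer $p\ge1$ there are $c_p>0$ and $d_p$ such that, for $d\ge d_p$, every reference sequence and every policy,*

$$
\Pr\Big\{f_t^*-f(x_t;t)\ge e^{-Cp\log(2p)}\sqrt d\ \text{ for all }t\le d^p\Big\}\ge1-e^{-c_pd}.
$$

*Part (ii) also holds when $\sigma=0$ and all references are known in advance.* ⋄

*Proof.* See Appendices B and C.

In particular, for a constant reference, either every horizon with $T/d\to\infty$ allows $\mathbb E\bar R_T\to0$, or no polynomial horizon does.

The criterion comes from comparing two variational problems. For $z:[0,1)\to[0,\infty)$, let

$$
\mathcal P(z)=\frac12\int_0^1\Big[G(z(b))+\frac{z(b)}b\Big]db .
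$$

Let $\mathrm{ALG}$ be the infimum of $\mathcal P$ over all measurable $z$. Let $\mathrm{OPT}$ be its infimum over the class $\mathcal Z$ of convex $z$ with $z(0)=0$.

**Theorem 2 (Oracle and algorithm values).** *Under Assumptions 1–2, $\mathbb Ef_t^*/\sqrt d\to\mathrm{OPT}$. For every $\nu$, Theorem 1(i) holds with the bound $\mathrm{OPT}-\mathrm{ALG}+\epsilon$ in place of $\epsilon$. Moreover, $\mathrm{OPT}=\mathrm{ALG}$ if and only if (C) holds.* ⋄

*Proof.* See Appendix B.

The policy $x_t=\bar x_t$, which ignores the user, therefore has $\mathbb E\bar R_T\to\mathrm{OPT}>0$.

### 3.2 The rate when the criterion fails

**Theorem 3.** *Let Assumptions 1–2 hold and let $\|\bar x_t\|\le1$. There is a constant $C$ such that, for every integer $p\ge1$ and $T=d^p$, an upper confidence bound policy that maximizes exactly over a finite net satisfies*

$$
\limsup_{d\to\infty}\mathbb E\bar R_T\le C^p/\sqrt{p!}.\qquad\diamond
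$$

*Proof.* See Appendix D.

This policy uses exponential computation. It shows that the exponent in Theorem 1(ii) has the right order.

The idea of the lower bound is as follows. With $d^p$ observations, a policy can learn a Taylor term of $U$ of high degree only in subexponentially many regions. It must therefore single out a region before it knows that term there. When (C) fails, the nearly optimal points have an overlap gap, so one cheap change of the unseen term raises all candidates in the region together. A successful policy would then make an unusually large maximum far more probable than it is.

## 4. Examples

**Chain coupling.** Let $Q=\lambda I+\kappa\mathcal L$, with $\lambda>0$, $\kappa\ge0$ and $\mathcal L$ the Laplacian of a path. This cost penalizes both spacing errors and differences between neighboring errors in a platoon. With $w=z+\lambda+2\kappa$ and $c=2\kappa$,

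$$
\frac1H=\frac{(w^2-c^2)^{3/2}}{w},\qquad \Big(\frac1H\Big)''=\frac{2w^4-c^2w^2+2c^4}{w^3\sqrt{w^2-c^2}}>0 .
$$

Hence (C) holds exactly when $(\lambda(\lambda+4\kappa))^{3/2}\ge\lambda+2\kappa$. For $Q=\lambda I$, this reads $\lambda\ge1$. Here $U$ is a joint utility of all spacings. The separable utility simulated in [1] is a different model.

**A few soft directions.** Let $\nu=0.01\,\delta_{0.1}+0.99\,\delta_{0.99}$. Then $H(0)>2$ and $H(0.13)<1$.

The inequality $(1/H)''(z)\le0$ says that $1/(s+z)$ has squared coefficient of variation at least $1/3$ under the law proportional to $(s+z)^{-2}d\nu(s)$. For $z\in[0,0.13]$, this law gives the atom $0.1$ a mass $w\in[0.19,0.5]$. The squared coefficient of variation is then at least $w(1-w)/(w+0.26)^2>1/3$. So (C) holds.

Thus $Q=0.99I$ fails the criterion, but *lowering* one percent of its eigenvalues to $0.1$ restores it. Since $H(0)>1$, the expected number of local maxima in the second problem is exponential in $d$ [11]. The criterion therefore differs from the threshold for landscape complexity.

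## 5. Conclusions

For quadratic costs and squared exponential utilities, one concavity condition on the engineering spectrum decides whether high-dimensional personalization can become asymptotically optimal within a polynomial horizon. When it can, and the reference moves slowly, gradient steps suffice. Nonquadratic costs, other kernels and finite-dimensional rates remain open.

---

## Appendix A. Preliminaries

Constants $c,C>0$ depend only on $a,\bar a,\nu,\sigma$. Limits are taken as $d\to\infty$ with all other parameters fixed. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c'd}$ for large $d$, where $c'>0$ may depend on the fixed parameters. We use the Borell–TIS inequality, and the Sudakov–Fernique inequality for processes with equal means [25].

By stationarity, the reference of any given round can be translated to $0$. Write $B(r)$ for the ball of radius $r$ about $0$, and put

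$$
u=U/\sqrt d,\qquad F_\gamma(x)=\gamma u(x)-\tfrac12\|x\|_Q^2,\qquad F=F_1 .
$$

**Lemma 1.** *Let $\Xi=\max_{0\le j\le3}\sup_x\|\nabla^ju(x)\|_{\rm op}/(1+\|x\|)^{1/2}$. There is an absolute constant $K$ such that $\Pr\{\Xi>K+s\}\le e^{-d(1+cs^2)}$ for $s\ge0$.*

*Proof.* We have $k(x,x')=\mathbb Ee^{i\langle\omega,x-x'\rangle}$ with $\omega\sim N(0,I)$. Hence $\nabla^jU(x)[v_1,\dots,v_j]$, for unit vectors $v_i$, has bounded variance and is $C$-Lipschitz in $(x,v_1,\dots,v_j)$ as a map into $L^2$. By Sudakov–Fernique, its expected supremum over a unit ball is at most $C\sqrt d$. Cover $B(l)$ by $(3l)^d$ unit balls, apply Borell–TIS to each, and sum over $l\ge1$. ∎

Fix $r_1\ge1/a$ and $L\ge\max(1,G(0))$ such that, on $\Omega_0=\{\Xi\le K\}$ and for all $\gamma\in[0,1]$:

- $F_\gamma<-K-1$ outside $B(r_1)$;
- $|u|$ and the first three derivatives of $u$ and $F_\gamma$ are bounded by $L$ on $B(r_1+2)$.

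Since $|\max F|\le C(1+\Xi^2)$, the complement of $\Omega_0$ contributes $o(1)$ to the expected values and regrets below.

**Lemma 2.** *The infimum $\mathrm{OPT}$ is attained at some $z\in\mathcal Z$, and $\mathrm{OPT}=\mathrm{ALG}$ if and only if (C) holds. Put $\chi(b)=\int_b^1(1/s-H(z(s)))\,ds$. If (C) fails, there are $0<b_0<b_1<1$ such that*

$$
z=0\text{ on }[0,b_0],\qquad \chi(b_0)=0,\qquad \int_{b_0}^1\chi=0,\qquad \chi(b_1)\ne0 .
$$

*Proof.* A minimizing sequence consists of nondecreasing functions with bounded integrals. It is locally bounded on $[0,1)$, so Helly's theorem and Fatou's lemma give a minimizer $z$.

The integrand of $\mathcal P$ has a unique pointwise minimizer $z_*(b)$. It equals $0$ for $b\le1/H(0)$ and solves $1/H(z_*)=b$ otherwise. This function is convex exactly when (C) holds, which proves the equivalence.

The derivative of $2\mathcal P$ at $z$ in the direction $(\cdot-b)_+$ is $\hat\chi(b)=\int_b^1\chi$, so $\hat\chi\ge0$. Write $z=\int(\cdot-b)_+\,\pi(db)$ for a measure $\pi\ge0$ on $[0,1)$. Rescaling $z$ gives $\int\hat\chi\,d\pi=0$, so $\hat\chi$ vanishes on the support of $\pi$.

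Suppose (C) fails. Then $H(0)>1$, and $z\equiv0$ would make $\hat\chi$ negative near $1$. So $b_0=\min\operatorname{supp}\pi$ exists. Since $\chi(0+)=+\infty$ and $\hat\chi\ge0$, we have $\hat\chi(0)>0$, and thus $b_0>0$. The point $b_0$ is an interior minimum of $\hat\chi$, so $\chi(b_0)=0$. If $\chi$ vanished on $(b_0,1)$, then $z=z_*$ and (C) would hold. ∎

From now on $z$ denotes this minimizer, and $r^2=\int_0^1H(z(b))\,db$. Put $\Gamma_0(s)=\int_s^1\log(1/t)\,dt$. By convexity of the exponential,

$$
1-e^{-D}\le sD+\Gamma_0(s)\qquad(D\ge0,\ 0\le s\le1), \tag{1}
$$

with equality only when $s=e^{-D}$.

The next lemma is a form of Guerra's bound. We will apply it three times.

**Lemma 3.** *Let $\mathcal X$ be a compact set of pairs $x=(x^1,x^2)\in\mathbb R^{2d}$ with $\|x^i\|=\varrho_i$. Let $B_1,B_2,\Gamma$ be absolutely continuous on $[0,1]$, with $B_i$ nondecreasing, $\Gamma$ nonincreasing and $B_i(0)=\Gamma(1)=0$. Put*

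$$
\mathsf d_s(x,\tilde x)=\sum_iB_i(s)\|x^i-\tilde x^i\|^2+2\Gamma(s).
$$

*Let $X_1,\dots,X_J$, with $J\le e^{\kappa d}$, be jointly Gaussian, centered, continuous processes on $\mathcal X$. Suppose that*

$$
\mathbb E(X_j(x)-X_j(\tilde x))^2\le\mathsf d_s(x,\tilde x)\ \text{ for all }s,\qquad
\mathbb E(X_j(x)-X_{j'}(\tilde x))^2\le\mathsf d_{s_0}(x,\tilde x)+2\delta .
$$

*Let $m\ge0$ be nondecreasing on $[0,1)$, zero on $[0,s_0)$ and at least $y>0$ on $[s_0,1)$. Put $z_i(s)=\int_0^sm\,dB_i$ and let $\theta_i>-a$. Then*

$$
\begin{aligned}
\limsup_d\ \mathbb E\max_{j,x}\Big[\frac{X_j(x)}{\sqrt d}-\frac12\sum_i\|x^i\|_Q^2\Big]
\le{}&\frac12\sum_i\Big[\int_0^1G(\theta_i+z_i)\,dB_i+\theta_i\varrho_i^2\Big]\\
&-\frac12\int_0^1m\,d\Gamma+\frac\kappa y+\sqrt{2\delta\kappa}.
\end{aligned}
$$

*For $J=1$, any nondecreasing $m\ge0$ is allowed and the last two terms are omitted.*

*Proof.* By monotone approximation, assume that $m=m_l>0$ on $[s_{l-1},s_l)$, where $s_0<\dots<s_n=1$. Put

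$$
v_l=\sum_i\varrho_i^2\big(B_i(s_l)-B_i(s_{l-1})\big),\qquad N_l=\lceil e^{dm_l^2v_l/2}\rceil .
$$

Take $J$ trees with branching numbers $N_1,\dots,N_n$ and identify their roots. To each node of depth $l\ge1$, attach independent centered Gaussians:

- for $i=1,2$, a vector with covariance $(B_i(s_l)-B_i(s_{l-1}))I_d$;
- two scalars, with variances $v_l$ and $\Gamma(s_{l-1})-\Gamma(s_l)$.

The root carries vectors with covariances $B_i(s_0)I_d$. Let $h^i_\ell,\zeta_\ell,\zeta'_\ell$ be the sums along the path to a leaf $\ell$, and let $j(\ell)$ index its tree. With further independent standard Gaussians $\zeta''_j$, compare

$$
X_{j(\ell)}(x)+\zeta_\ell\qquad\text{and}\qquad\sum_i\langle h_\ell^i,x^i\rangle+\zeta'_\ell+\sqrt\delta\,\zeta''_{j(\ell)} .
$$

If two leaves have their last common ancestor at depth $l$, the second process has squared increment $\mathsf d_{s_l}+2\sum_{l'>l}v_{l'}+2\delta1_{j\ne j'}$. This dominates the squared increment of the first. Divide both processes by $\sqrt d$, subtract the quadratic term, and apply Sudakov–Fernique.

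For the first process, choose the best $(j,x)$ and descend greedily in tree $j$. The term $\zeta_\ell/\sqrt d$ adds $\sum_lm_lv_l-o(1)$ in expectation.

For the second, $\zeta''$ adds at most $\sqrt{2\delta\kappa}$. Completing the square bounds the rest by $\max_\ell Y_\ell+\frac12\sum_i\theta_i\varrho_i^2+\frac12\sum_lm_lv_l$, where

$$
Y_\ell=\frac1{2d}\sum_i\big\langle h^i_\ell,(Q+\theta_i+z_i(1))^{-1}h^i_\ell\big\rangle+\frac{\zeta'_\ell}{\sqrt d}.
$$

Let $\mathcal E_l[\,\cdot\,]=(dm_l)^{-1}\log\mathbb E_l\exp(dm_l\,\cdot)$, where $\mathbb E_l$ integrates the variables of depth at least $l$. At each level, bound the maximum by a sum of exponentials, and use Jensen's inequality with $m_l\le m_{l+1}$. This gives

$$
\mathbb E\max_\ell Y_\ell\le\frac\kappa{m_1}+\sum_l\frac{\log N_l}{dm_l}+\mathbb E\,\mathcal E_1\cdots\mathcal E_n[Y_\ell].
$$

The middle term is $\frac12\sum_lm_lv_l+o(1)$, so all terms in $\sum_lm_lv_l$ cancel.

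Finally, for $\zeta\sim N(0,v)$ and $\lambda>mv$,

$$
\frac1m\log\mathbb E\,e^{m(h+\zeta)^2/(2\lambda)}=\frac{h^2}{2(\lambda-mv)}+\frac1{2m}\log\frac{\lambda}{\lambda-mv}.
$$

Apply this in an eigenbasis of $Q$, one level at a time. The last term of the previous bound converges to $\frac12\sum_i\int G(\theta_i+z_i)\,dB_i-\frac12\int m\,d\Gamma$. ∎

## Appendix B. Proof of Theorem 2 and Theorem 1(i)

### B.1 The oracle value

**Upper bound.** Apply Lemma 3 to $U$ on the sphere of radius $\varrho$, with $B_1(s)=s$, $B_2=0$, $\varrho_2=0$, $\Gamma=\Gamma_0$ and $m=z'$. Its hypothesis is (1), and $-\int z'\,d\Gamma_0=\int z(b)/b\,db$. For $|\theta|\le a/2$,

$$
\limsup_d\mathbb E\max_{\|x\|=\varrho}F\le\mathrm{OPT}+\tfrac\theta2(\varrho^2-r^2)+C\theta^2 .
$$

Take $\theta=-c(\varrho^2-r^2)$. Borell–TIS, a finite net of radii and Lemma 1 show that, for each $\epsilon>0$, w.o.p.

$$
F(x)\le\mathrm{OPT}-c(\|x\|-r)^2+\epsilon\qquad\text{on }B(r_1). \tag{2}
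$$

**Lower bound.** We use the Parisi formula of Bates and Sohn [14], in the following form.

> Let $\mathcal H$ be a centered Gaussian field on a product of finitely many spheres in $\mathbb R^{d_i}$, with $\sum d_i=d$ and $d_i/d\to w_i>0$. Let its covariance be $d\,\xi(q)$, where $q_i$ is the normalized inner product in factor $i$. Assume that $\xi$ is an entire power series with nonnegative coefficients, convex on the unit cube. Put $\xi_i=\partial_i\xi/w_i$ and $\vartheta=q\cdot\nabla\xi-\xi$. For the uniform probability measure, $d^{-1}\mathbb E\log\int e^{\mathcal H}$ converges to the infimum of
>
> $$\sum_i\frac{w_i}2\Big[\lambda_i-1-\log\lambda_i+\frac{\xi_i(0)}{\lambda_i-D_i(0)}+\int_0^1\frac{d\xi_i(\phi(t))}{\lambda_i-D_i(t)}\Big]-\frac12\int_0^1\zeta(t)\,d\vartheta(\phi(t)).$$
>
> Here $\zeta$ is a distribution function on $[0,1]$, and $\phi$ is a continuous, coordinatewise nondecreasing path in the unit cube with $\sum w_i\phi_i(t)=t$. Also, $D_i(t)=\int_t^1\zeta\,d\xi_i(\phi)$ and $\lambda_i>D_i(0)$.

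Round the eigenvalues of $Q$ up to a fine grid whose cut points are not atoms of $\nu$. Set to zero the $o(d)$ coordinates belonging to cells of zero $\nu$-mass. This lowers $\max F$ and changes $\mathrm{OPT}$ by at most $C$ times the mesh. We may therefore assume that $Q$ has finitely many eigenvalues $s_i$, with limiting proportions $w_i>0$.

In the $i$-th eigenspace, restrict $x$ to the sphere with squared radius

$$
\varrho_i^2=w_i\int_0^1(s_i+z(b))^{-2}db,\qquad\text{so that}\qquad\sum_i\varrho_i^2=r^2 .
$$

For $\beta\ge2$, the field $\beta\sqrt d\,U$ has the convex covariance function $\xi(q)=\beta^2\exp\sum_i\varrho_i^2(q_i-1)$. Its free energy is at most $\beta\,\mathbb E\max u$ on this product of spheres.

In the formula, substitute $b=\xi(\phi(t))/\beta^2$. Let $\tilde z\in\mathcal Z$ vanish on $[0,e^{-r^2}]$ and have slope $\beta\zeta(t)$ afterwards. Write $\lambda_i=\beta\varrho_i^2(\alpha_i+\tilde z(1))/w_i$, with $\alpha_i>0$. Then

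$$
\lambda_i-D_i=\beta\varrho_i^2(\alpha_i+\tilde z(b))/w_i,\qquad d\vartheta=\beta^2(r^2+\log b)\,db .
$$

The functional becomes $\beta\Psi-\frac12\sum_iw_i(1+\log\lambda_i)$, where

$$
\Psi(\alpha,\tilde z)=\frac12\sum_i\alpha_i\varrho_i^2+\frac12\int_0^1\Big[\sum_i\frac{w_i}{\alpha_i+\tilde z(b)}+\frac{\tilde z(b)}b\Big]db .
$$

The function $\Psi$ is jointly convex. At $((s_i),z)$, its $\alpha$-derivatives vanish and its admissible derivatives in $\tilde z$ are nonnegative. Hence $\Psi\ge\frac12\sum_is_i\varrho_i^2+\mathrm{OPT}$.

Since $\tilde z(1)\le\beta$ and $\alpha_i\varrho_i^2\le2\Psi$, we have $1+\log\lambda_i\le C'(\log\beta+\Psi)$, with $C'$ independent of $\beta$. Divide by $\beta$ and let $\beta\to\infty$. On the product of spheres, $\|x\|_Q^2=\sum_is_i\varrho_i^2$. Therefore $\liminf\mathbb E\max F\ge\mathrm{OPT}$. ∎

### B.2 Approximate local maxima have high utility

Put

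$$
u_*(\gamma)=\gamma^{-1}\min_{\lambda\ge0}\big(\lambda+\gamma^2G(\lambda)\big).
$$

This function is continuous and takes values in $[0,L]$. The substitution $b=\gamma^2$ gives $\int_0^1u_*=\mathrm{ALG}$.

Call a point an *$\epsilon$-local maximum* if the gradient there has norm at most $\epsilon$ and fewer than $\epsilon d$ Hessian eigenvalues exceed $\epsilon$.

**Lemma 4.** *For every $\epsilon>0$ there is $\epsilon_1>0$ such that the following holds with probability $1-o(1)$. For all $\gamma\in[\epsilon,1]$, every $\epsilon_1$-local maximum $x\in B(r_1)$ of $F_\gamma$ satisfies $u(x)\ge u_*(\gamma)-\epsilon$.*

*Proof.* On $\Omega_0$, the gradient and Hessian are $L$-Lipschitz in $\gamma$. By compactness it suffices to treat one $\gamma$. Replacing $Q$ by $Q/\gamma$, we take $\gamma=1$ and write $u_*=u_*(1)$.

Differentiating the kernel shows that $u(x)$, $\nabla u(x)$ and $W(x)=\nabla^2u(x)+u(x)I$ are independent. Their laws are $N(0,1/d)$, $N(0,I/d)$ and the Gaussian orthogonal ensemble with off-diagonal variance $1/d$. Put $A=-\nabla^2F=Q-W+uI$.

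We use these standard facts about $Q-W$ [26, 27].

- Its expected spectral law converges, in Wasserstein-1 distance, to a law $\tilde\nu$. The transform $\tilde G(w)=\int(s+w)^{-1}d\tilde\nu$ solves $\tilde G(w)=G(w-\tilde G(w))$ for $\operatorname{Im}w>0$.
- Let $\lambda>-a$, $H(\lambda)\le1$ and $w=\lambda+G(\lambda)$. Then $\tilde\nu$ is supported in $[-w,\infty)$ and $\tilde G(w)=G(\lambda)$. If $H(\lambda)=1$, then $-w\in\operatorname{supp}\tilde\nu$.

Also, for Lipschitz $\varphi$, the statistic $\operatorname{tr}\varphi(Q-W)$ is a $\sqrt2\|\varphi\|_{\rm Lip}$-Lipschitz function of standard Gaussians. It therefore has sub-Gaussian fluctuations of order one.

*Case $H(0)\ge1$.* Here $-u_*\in\operatorname{supp}\tilde\nu$. For some $c'>0$, the matrix $Q-W(x)$ has at least $c'd$ eigenvalues below $-u_*+\epsilon/4$, except with probability $e^{-c'd^2}$. A net of size $e^{O(d)}$ and Lemma 1 extend this to all of $B(r_1)$, with $\epsilon/2$ in place of $\epsilon/4$. If $u(x)<u_*-\epsilon$, then $\nabla^2F(x)$ has $c'd$ eigenvalues above $\epsilon/2$. This proves the claim.

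*Case $H(0)<1$.* Here $u_*=G(0)$. Let $\Phi_\eta(m)=\int\log|s+m+i\eta|\,d\tilde\nu(s)$ and $\Phi=\Phi_0$.

With $\omega=w-\tilde G(w)$, taking imaginary parts in the equation for $\tilde G$ gives $\int|s+\omega|^{-2}d\nu<1$. Thus $|\tilde G|\le1$, and $\tilde G'=1-(1-H(\omega))^{-1}$ has real part at most $1/2$. It follows that $\Phi\le\Phi_\eta\le\Phi+\eta$ and that $\Phi(m)-m^2/4$ is concave.

For $\lambda\ge0$,

$$
\Phi(\lambda+G(\lambda))=\int\log(s+\lambda)\,d\nu+\tfrac12G(\lambda)^2,
$$

because the derivatives agree and the difference vanishes at infinity. Together with $\Phi'(u_*)=u_*$, this gives

$$
\Phi(m)-\tfrac12m^2\le\int\log s\,d\nu-\tfrac14(m-u_*)^2 .
$$

Set $\eta=\epsilon^2/32$ and $\mathcal D(A)=\det(A^2+\eta^2I)^{1/2}$. By concentration, $\mathbb E[\mathcal D(A)\mid u]\le e^{d\Phi_\eta(u)+o(d)}$, uniformly in $u$. Hence

$$
\mathbb E\big[\mathcal D(A);\,u\le u_*-\epsilon/2\big]\le e^{-\eta d+o(d)}\det Q .
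$$

For $\delta>0$, define

$$
Z=\int\mathcal D(A(x))\,1\big\{\|\nabla F(x)\|\le(1+\eta/4)\delta,\ u(x)\le u_*-\epsilon/2\big\}\,dx .
$$

Independence, stationarity and the change of variables $x\mapsto Qx$ give $\mathbb EZ\le\operatorname{vol}(B(\delta))\,e^{-3\eta d/4+o(d)}$.

Suppose that $\Omega_0$ holds and some $x\in B(r_1)$ has $\|\nabla F(x)\|\le\delta^2$ and $u(x)<u_*-\epsilon$. The ellipsoid

$$
\{x+v:\ \|(A(x)^2+\eta^2I)^{1/2}v\|\le\delta\}
$$

has volume $\operatorname{vol}(B(\delta))/\mathcal D(A(x))$ and radius at most $\delta/\eta$. For small $\delta$, Taylor's formula shows that the indicator equals one on it. Weyl's inequality gives $\mathcal D(A(x+v))\ge e^{-\eta d/4}\mathcal D(A(x))$ there. Thus $Z\ge\operatorname{vol}(B(\delta))e^{-\eta d/4}$, which has probability $o(1)$ by Markov's inequality. ∎

### B.3 Analysis of R-GP

Fix a small $\epsilon$ and take $\epsilon_1$ from Lemma 4. Choose the parameters in this order.

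1. Set $\alpha=1/(2L)$ and $M=L\sqrt{8/\epsilon}$.
2. Choose $N_s$ with $(1+\alpha\epsilon_1)^{N_s-1}\epsilon_1^{3/2}\ge4M$.
3. Choose $\tau$ sufficiently small, with $1/\tau$ an integer, and set $\rho=\sqrt{\epsilon\tau}$.
4. Choose $h\le1$ small and then $N_r$ large.

The posterior variance depends only on the query locations. After the probes in [S2], that of $\partial_jU(x)$ is at most the error variance of a central difference, which is at most $h^4+\sigma^2/(2N_rh^2)$. By Markov's inequality, all $N_s/\tau$ gradient estimates in a block satisfy $\|\nabla\mu/\sqrt d-\nabla u\|\le\rho^2$ with probability at least $1-\epsilon$. We work on this event, on $\Omega_0$ and on the event of Lemma 4.

Consider the stage with weight $\gamma$, starting at $x\in B(r_1)$. Ignore the projection for now. Let $x_0=x+\rho\zeta,x_1,\dots,x_{N_s}$ be the iterates, and put $g_l=\nabla F_\gamma(x_l)$.

Since $\langle\nabla F_\gamma(x),\zeta\rangle\to0$ in probability, the jitter costs at most $L\rho^2$ with probability $1-o(1)$. Each gradient step gains at least $\frac\alpha2(\|g_l\|^2-\rho^4)$. Therefore

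$$
F_\gamma(x_{N_s})-F_{\gamma-\tau}(x)\ge\tau u(x)-2L\epsilon\tau+\frac\alpha2\sum_{l<N_s}\|g_l\|^2 . \tag{3}
$$

We claim that the right side is at least $\tau(u_*(\gamma)-C\epsilon)$ when $\gamma\ge\epsilon$. This is clear if its last term is at least $2L\tau$.

Otherwise $\|g_l\|\le M\rho$ for all $l<N_s$, and so $\|\nabla F_\gamma(x)\|\le(M+L)\rho\le\epsilon_1$. Let $\mathsf H=\nabla^2F_\gamma(x)$. Taylor's formula gives

$$
g_0=\nabla F_\gamma(x)+\rho\,\mathsf H\zeta+O(\rho^2),\qquad g_{l+1}=(I+\alpha\mathsf H)g_l+O(N_sM^2\rho^2).
$$

Let $P$ project onto the eigenvectors of $\mathsf H$ with eigenvalues above $\epsilon_1$. Suppose $\operatorname{rank}P\ge\epsilon_1d$. Concentration on the sphere gives $\|Pg_0\|\ge\rho\epsilon_1^{3/2}/2$ with probability $1-o(1)$. The recursion then yields $\|Pg_{N_s-1}\|>M\rho$ for small $\rho$, a contradiction. So $x$ is an $\epsilon_1$-local maximum, and Lemma 4 proves the claim.

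For $\gamma<\epsilon$, the right side of (3) is at least $-C\tau$. Starting from $F_0(0)=0$, induction shows that every iterate has $F_\gamma\ge-1$. Each step has length at most one, so the derivative bounds apply throughout. All iterates thus lie in $B(r_1)$, and the projection is inactive. Summing over the stages, the final point satisfies $F\ge\mathrm{ALG}-C\epsilon$.

The probes use $N_0=2dN_rN_s/\tau$ rounds. Take $N_b=\lceil1/\epsilon\rceil N_0$, and suppose $T\ge N_b$ and $N_b\Delta\le\epsilon$. All implemented points lie in $B(r_1+1)$, so:

- each probing round has expected normalized regret at most $C$, and such rounds form a fraction $O(\epsilon)$;
- the exceptional events cost $O(\epsilon)+o(1)$ per round;
- the motion of the reference changes the normalized value of an implemented point by $O(\epsilon)$, and it leaves $\mathbb Ef_t^*$ unchanged.

Hence $\mathbb E\bar R_T\le\mathrm{OPT}-\mathrm{ALG}+C\epsilon+o(1)$. With Lemma 2, this proves Theorem 2 and Theorem 1(i). ∎

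## Appendix C. Proof of Theorem 1(ii)

Assume that (C) fails. Let $S$ be the sphere of radius $r$, and define the overlap $q(x,x')=\langle x,x'\rangle/r^2$. By Lemma 2, $r^2=b_0H(0)+\log(1/b_0)$. Therefore

$$
q_0:=1-r^{-2}\log(1/b_0)\in(0,1).
$$

### C.1 An overlap gap

**Lemma 5.** *There are $q_0<q_-<q_+<1$ and $\epsilon_0>0$ such that, w.o.p., no two points of $S$ with $F\ge\mathrm{OPT}-\epsilon_0$ have overlap in $[q_-,q_+]$.*

*Proof.* Consider the pairs $x^1\pm x^2\in S$ with $\|x^2\|=\varrho_2$, where $2\varrho_2^2=\log(1/b_1)$. Their overlap is $1-r^{-2}\log(1/b_1)\in(q_0,1)$. Put $X=\frac12(U(x^1+x^2)+U(x^1-x^2))$ and $s'=\min(s,b_1)$.

The covariance of $X$ at two such pairs has four terms. Apply (1) with slope $s$ to the two terms with equal signs, and with slope $s'$ to the other two. This verifies the hypothesis of Lemma 3 with

$$
B_1=\frac{s+s'}2,\qquad B_2=\frac{s-s'}2,\qquad 2\Gamma(s)=\Gamma_0(s)+\int_{s'}^{b_1}\log\frac{b_1}t\,dt .
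$$

Take $m=z'$ on $[0,b_1)$ and $m=2z'$ on $[b_1,1)$. Then $z_1=z$, $z_2=(z-z(b_1))_+$ and

$$
-\int m\,d\Gamma=\int_0^1\frac{z(b)}b\,db-\varrho_2^2\,z(b_1).
$$

With $\theta_1=0$ and $\theta_2=z(b_1)+\theta$, Lemma 3 asymptotically bounds the expected largest average of $F$ over such a pair by

$$
\mathrm{OPT}+\frac14\int_{b_1}^1\big[G(z+\theta)-G(z)\big]db+\frac{\theta\varrho_2^2}2=\mathrm{OPT}+\frac\theta4\chi(b_1)+O(\theta^2).
$$

Since $\chi(b_1)\ne0$, this is below $\mathrm{OPT}$ for a suitable small $\theta$. Borell–TIS and the Lipschitz bound of Lemma 1 extend the strict inequality to an interval of overlaps. ∎

### C.2 One Taylor term rarely raises the maximum

With independent standard Gaussian tensors $\mathbf g_j$, write

$$
U(x)=e^{-\|x\|^2/2}\sum_{j\ge0}\frac{\langle\mathbf g_j,x^{\otimes j}\rangle}{\sqrt{j!}} .
$$

Fix a degree $n$. On $S$,

$$
F=F^\circ+\sqrt{\xi_n/d}\,\langle\mathbf g_n,\psi(x)\rangle,\qquad \psi(x)=(x/r)^{\otimes n},\qquad \xi_n=e^{-r^2}r^{2n}/n!,
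$$

where $F^\circ$ does not involve $\mathbf g_n$. Let $\mathcal G_0$ be generated by the other tensors, the noises and the policy's randomness. Put

$$
\delta=\xi_nq_-^n,\qquad \kappa=\delta^3,\qquad J=\lfloor e^{\kappa d}\rfloor .
$$

**Lemma 6.** *There is $C_1$ such that, for every sufficiently large fixed $n$, the event $\mathcal A=\{\max_SF\ge\mathrm{OPT}+C_1\delta^2\}$ satisfies $\Pr\{\mathcal A\mid\mathcal G_0\}\le1/J$ w.o.p.*

*Proof.* Let $U_1,\dots,U_J$ share all tensors except $\mathbf g_n$, which they draw independently. For $j\ne j'$ and points of $S$ with overlap $q$, put $D=r^2(1-q)$. Then

$$
\mathbb E(U_j(x)-U_{j'}(x'))^2=2(1-e^{-D})+2\xi_nq^n\le2b_0D+2\Gamma_0(b_0)+2\delta .
$$

For $|q|\le q_-$, this follows from (1). For $|q|>q_-$, the slack in (1) at $s=b_0$ is bounded below, because it vanishes only at $q=q_0$. It therefore exceeds $\xi_n$ for large $n$.

Apply Lemma 3 as in B.1, now with $s_0=b_0$, $\theta_1=0$ and $m=z'+\delta1_{[b_0,1)}$. Since $\int_{b_0}^1\chi=0$, this change of $m$ raises $\mathcal P$ by at most $C\delta^2$. The expected maximum over the $J$ copies is thus at most

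$$
\mathrm{OPT}+C\delta^2+\kappa/\delta+\sqrt{2\delta\kappa}+o(1)\le\mathrm{OPT}+(C_1-1)\delta^2 .
$$

By Borell–TIS, w.o.p. no copy reaches $\mathrm{OPT}+C_1\delta^2$. Given $\mathcal G_0$, the copies are independent. Whenever $\Pr\{\mathcal A\mid\mathcal G_0\}>1/J$, one of them reaches that level with conditional probability at least $1/2$. The claim follows. ∎

### C.3 Few observations expose few regions

A *cap of height $h$* is a set $\{e\in\mathbb S^{d-1}:\langle e,e_0\rangle\ge h\}$, with $\|e_0\|=1$.

**Lemma 7.** *Let $0<q_1<q_2<1$. There is $C_0=C_0(q_1,q_2)$ with the following property. For fixed integers $p\ge1$ and $n\ge C_0p$, let $P$ be an orthogonal projection of rank at most $d^p$ on $(\mathbb R^d)^{\otimes n}$. Then*

$$
E=\{e\in\mathbb S^{d-1}:\ \|Pe^{\otimes n}\|^2\ge q_2^n\}
$$

*is covered by $e^{o(d)}$ caps of height $\sqrt{q_1}$, uniformly in $P$.*

*Proof.* Fix $q'\in(q_1,q_2)$ and put $\epsilon=(\sqrt{q'}-\sqrt{q_1})/2$. We show that every finite nonempty $E_0\subset E$ has a fraction $e^{-O(p\sqrt d\log d)}$ of its points in one cap of height $\sqrt{q'}-\epsilon$. Applying this repeatedly to an $\epsilon$-net of $E$, of size $e^{O(d)}$, proves the lemma.

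Put $j=2p+1$ and $\eta=d^{-1/4}$. Start with $E'=E_0$ and $\mathcal W=\{0\}$. Suppose there is a unit vector $w\perp\mathcal W$ such that a fraction at least $\eta^{2j}$ of $E'$ satisfies $|\langle e,w\rangle|\ge\eta$. Keep only those points, add $w$ to $\mathcal W$, and repeat.

By Bessel's inequality, this stops within $\sqrt d$ steps. At the end, $\dim\mathcal W\le\sqrt d$ and $|E'|\ge\eta^{2j\sqrt d}|E_0|$. Write $e=e_{\mathcal W}+v$ with $v\perp\mathcal W$. For independent uniform points of $E'$, the stopping rule gives

$$
\mathbb E\langle v,v'\rangle^{2j}\le2\eta^{2j}.
$$

Split $e^{\otimes n}=\psi_{\rm lo}+\psi_{\rm hi}$, where $\psi_{\rm hi}$ collects the terms with at least $j$ factors $v$. Then $|\langle\psi_{\rm hi},\psi'_{\rm hi}\rangle|\le2^n|\langle v,v'\rangle|^j$. By Cauchy–Schwarz for the Frobenius inner product,

$$
\mathbb E\|P\psi_{\rm hi}\|^2\le d^{p/2}\big(\mathbb E\langle\psi_{\rm hi},\psi'_{\rm hi}\rangle^2\big)^{1/2}\le2^{n+1}d^{-1/4}.
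$$

If $\|e_{\mathcal W}\|^2\le q'$ and $C_0$ is large, then

$$
\|\psi_{\rm lo}\|^2\le\sum_{i<j}\binom ni(q')^{n-j}\le(3n/j)^j(q')^{n-j}\le q_2^n/4 .
$$

Such a point of $E$ must have $\|P\psi_{\rm hi}\|\ge q_2^{n/2}/2$. By Markov's inequality, at least half of $E'$ has $\|e_{\mathcal W}\|^2>q'$ when $d$ is large.

Each of these points lies in a cap of height $\sqrt{q'}-\epsilon$ centered on an $\epsilon$-net of the unit sphere of $\mathcal W$. That net has $e^{O(\sqrt d)}$ elements, so one cap contains the required fraction. ∎

### C.4 Conclusion of the proof

Fix $q_-<q_1<q_2<q_+$. Let $n$ be the smallest even integer above $C_2p$, where $C_2$ is a sufficiently large constant. Fix a round $t_0\le d^p$ and translate $\bar x_{t_0}$ to $0$. If $x_{t_0}\ne0$, let $\tilde x=rx_{t_0}/\|x_{t_0}\|$. We first show that

$$
\text{w.o.p., }\ x_{t_0}=0\ \text{ or }\ F(\tilde x)<\mathrm{OPT}-\delta^2 . \tag{4}
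$$

**Step 1: conditioning.** Let $\mathcal G_t$ be generated by $\mathcal G_0$ and $\langle\mathbf g_n,x_s^{\otimes n}\rangle$ for $s\le t$. Let $P_t$ project onto the span of these tensors $x_s^{\otimes n}$, with $P_0=0$. Both $x_t$ and $P_t$ are $\mathcal G_{t-1}$-measurable. By successive Gaussian conditioning, given $\mathcal G_{t-1}$, the tensor $P_{t-1}\mathbf g_n$ is known and $(I-P_{t-1})\mathbf g_n$ is standard Gaussian on $\ker P_{t-1}$.

Since $\|\psi(x)-\psi(x')\|\le\sqrt n\,\|x-x'\|/r$, Sudakov–Fernique and Borell–TIS give, w.o.p.,

$$
\sup_S|F-F^\circ|\le2\sqrt{n\xi_n}\le\epsilon_0/4 .
$$

Define the $\mathcal G_0$-measurable set $\mathcal N=\{x\in S:F^\circ(x)\ge\mathrm{OPT}-\epsilon_0/2\}$. W.o.p., it contains every point of $S$ with $F\ge\mathrm{OPT}-\delta^2$.

Let $\Omega_1\in\mathcal G_0$ be the event that $\mathcal N$ has no overlap in $[q_-,q_+]$ and that $\Pr\{\mathcal A\mid\mathcal G_0\}\le1/J$. By Lemmas 5 and 6, it holds w.o.p.

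**Step 2: the first exposure.** For each $t\le t_0$, apply Lemma 7 to $P_t$, with the caps scaled to $S$. The lists of caps can be chosen $\mathcal G_{t-1}$-measurably: use a slightly larger $q_1$ in the lemma and take centers from a countable dense set. For each cap, let

$$
\mathcal K=\text{cap}\cap\mathcal N\cap\{\|P_{t-1}\psi\|^2\le q_2^n\}.
$$

There are $e^{o(d)}$ such compact sets in total.

The tensor $\psi(\tilde x)$ lies in the range of $P_{t_0}$. Consider the first $t$ with $\|P_t\psi(\tilde x)\|^2\ge q_2^n$. If $\tilde x\in\mathcal N$, then $\tilde x$ belongs to one of the sets $\mathcal K$ of that round.

**Step 3: one direction raises all of $\mathcal K$.** Work on $\Omega_1$ and suppose $\mathcal K\ne\emptyset$. Let $x,x'$ be independent samples from any probability law on $\mathcal K$. The cap gives $\mathbb E\,q(x,x')\ge q_1$, so the overlap exceeds $q_-$ with probability at least $q_1-q_-$. By the gap, it then exceeds $q_+$. As $n$ is even,

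$$
\|\mathbb E\psi(x)\|^2=\mathbb E\,q(x,x')^n\ge(q_1-q_-)\,q_+^n .
$$

On the other hand, $\|P_{t-1}\mathbb E\psi(x)\|\le q_2^{n/2}$. Every element of the convex hull of $(I-P_{t-1})\psi(\mathcal K)$ therefore has norm at least $cq_+^{n/2}$.

Normalize the element of least norm. This gives a $\mathcal G_{t-1}$-measurable unit tensor $\mathbf e\in\ker P_{t-1}$ with

$$
\langle\mathbf e,\psi(x)\rangle\ge cq_+^{n/2}\qquad\text{for all }x\in\mathcal K .
$$

**Step 4: change of measure.** Adding $\frac12\sqrt{\kappa d}\,\mathbf e$ to $\mathbf g_n$ raises $F$ on $\mathcal K$ by at least

$$
\frac c2\sqrt{\kappa\xi_n}\,q_+^{n/2}=\frac c2\,\delta^2\Big(\frac{q_+}{q_-}\Big)^{n/2}\ge(C_1+1)\delta^2 .
$$

This shift maps the event $\{\max_{\mathcal K}F\ge\mathrm{OPT}-\delta^2\}$ into $\mathcal A$.

For a standard Gaussian vector $\mathbf g$ and a fixed $v$, Cauchy–Schwarz gives $\Pr\{\mathbf g+v\in\cdot\}\le e^{\|v\|^2/2}\Pr\{\mathbf g\in\cdot\}^{1/2}$. Hence, on $\Omega_1$,

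$$
\Pr\Big\{\max_{\mathcal K}F\ge\mathrm{OPT}-\delta^2\ \Big|\ \mathcal G_{t-1}\Big\}\le e^{\kappa d/8}\Pr\{\mathcal A\mid\mathcal G_{t-1}\}^{1/2}.
$$

By Jensen's inequality and the definition of $\Omega_1$, the expectation of the right side over $\Omega_1$ is at most $e^{\kappa d/8}J^{-1/2}\le2e^{-3\kappa d/8}$. A union bound over the $e^{o(d)}$ sets proves (4).

**Step 5: removing the radial projection.** Let $\epsilon_2=c_1\delta^4$, with $c_1$ small. By (2), w.o.p. the inequality $F(x_{t_0})\ge\mathrm{OPT}-\epsilon_2$ implies $|\|x_{t_0}\|-r|\le C\sqrt{\epsilon_2}$. Then $x_{t_0}\ne0$ and $F(\tilde x)\ge\mathrm{OPT}-\delta^2$, which (4) excludes.

By Theorem 2 and Borell–TIS, $\max F\ge\mathrm{OPT}-\epsilon_2/2$ w.o.p. The regret in round $t_0$ is therefore at least $\epsilon_2\sqrt d/2$ w.o.p.

Since $n\le Cp$, we have $\epsilon_2/2\ge e^{-Cp\log(2p)}$. All estimates are uniform in the policy, the references and $t_0$. A union bound over $t_0\le d^p$ completes the proof. The noises were included in $\mathcal G_0$, so the value of $\sigma$ played no role. ∎

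## Appendix D. Proof of Theorem 3

Let $\mathcal X$ be an $\epsilon$-net of $B(r_1+1)$, with $\epsilon=(p!)^{-1/2}$ and $\beta=2\log|\mathcal X|\le Cd\log(C/\epsilon)$. At round $t$, maximize over $\mathcal X$ the engineering function plus $\mu_{t-1}+\sqrt\beta\,\sigma_{t-1}$, where $\sigma_{t-1}^2$ is the posterior variance.

By Lemma 1, restricting to $\mathcal X$ costs $(C\epsilon+o(1))\sqrt d$ per round in expectation. The Gaussian tail bound gives

$$
\mathbb E\max_{\mathcal X}\big(U-\mu_{t-1}-\sqrt\beta\,\sigma_{t-1}\big)_+\le|\mathcal X|e^{-\beta/2}=1 .
$$

So the expected regret against $\mathcal X$ in round $t$ is at most $1+\sqrt\beta\,\mathbb E\sigma_{t-1}(x_t)$.

As in [2], $\sum_t\sigma_{t-1}^2(x_t)\le C\log\det(I+\sigma^{-2}\mathbf K_T)$, where $\mathbf K_T$ is the kernel matrix of the implemented points. Following [3], split the kernel into its Taylor terms of degree below $p$ and a remainder. The first part has rank at most $(d+1)^{p-1}$. The remainder is positive semidefinite, with diagonal at most $(r_1+1)^{2p}/p!$. Hence

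$$
\log\det(I+\sigma^{-2}\mathbf K_T)\le(d+1)^{p-1}\log(1+T/\sigma^2)+C^pT/p! .
$$

For $T=d^p$, the first term is $o(T)$. Cauchy–Schwarz now gives

$$
\limsup_d\mathbb E\bar R_T\le C\epsilon+\sqrt{C^p\log(C/\epsilon)/p!}\le C^p/\sqrt{p!},
$$

after enlarging $C$. ∎
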